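# On a Short Proof of the Convergence Rate of Nearest Neighbor Classifiers over Feature Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

A k-nearest neighbor (kNN) classifier is often run on the output of a feature transformation $f$. Rimanic, Renggli, Li and Zhang bounded its excess risk by $\mathcal O(k^{-1/2}+L_g(k/n)^{1/d}+\mathcal L_{g,X}(f)^{1/4})$. Here $g$ is any $L_g$-Lipschitz function of the transformed features, and $\mathcal L_{g,X}(f)$ is the mean squared distance from $g\circ f$ to the raw posterior.

We give a self-contained proof of about one page. It rests on one counting fact: no point lies in more than $3^dk$ punctured kNN balls. Integrating this fact against two measures controls both the distance to the neighbors and the error of $g$ at the neighbors. The proof covers every dimension, every norm and distributions with ties. It also improves the exponent $1/4$ to the optimal $1/2$.

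## 1 Introduction

The kNN rule labels a point by a vote among the $k$ closest training examples. In practice, closeness is often measured after a map $f$, such as a pre-trained network, has been applied. The map may discard information about the label, and it may also make the remaining information easier to learn. The main theorem of Rimanic et al. [1, Theorem 4.1] quantifies both effects: kNN over $f$ does well whenever some Lipschitz function of $f(X)$ approximates the posterior of $X$ in mean square. This note asks *how little is needed to prove that theorem.*

**Challenges.** Two things must be shown. The neighbors of a test point must be close to it. Also, $g$ is accurate only on average, so one must show that it stays accurate at the points selected as neighbors.

The argument in [1] introduces a probabilistic Lipschitz condition, verifies it (Lemma 4.9), and derives a rate under it (Theorem 4.8) using a distance estimate imported from [2]. It then optimizes a free parameter, compares two losses (Lemma A.3) and compares two Bayes errors (Theorem 4.6). One step also needs repair. The condition is verified for two independent points, but applied to a test point and its neighbor, where it can fail (see Appendix A.2). The textbook repair adds Stone's lemma, so that two separate geometric arguments are needed.

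**Summary of Results and Contributions.** We meet both challenges with a single inequality, (4.3) below, which follows from a volume count of a few lines. One triangle inequality then compares the kNN vote directly with the raw posterior. The proof needs no auxiliary smoothness notion, free parameter, intermediate Bayes error, covering by cones or imported nearest neighbor estimate. The constants are explicit, and we show that their exponential dependence on $d$ cannot be avoided.

## 2 Related Work

We know of no proof of the theorem in print other than that of [1]. The closest argument to ours is Stone's proof of universal consistency [3], also presented in [2, 4, 5]. From it we take the comparison of the posterior with a regular function, the use of exchangeability, and the observation that points in nearly the same direction shield one another. Collins, Kumari and Pestov [6] note that ties become harmless in Stone's lemma once coinciding points are set aside, which is why we puncture our balls. A recent study of Stone's domination condition is [7]. The plug-in inequality (4.6) is standard [4, Theorem 2.2].

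The bounded overlap of kNN balls is a form of Stone's lemma, familiar in computational geometry from Miller, Teng, Thurston and Vavasis [8]. The count that gives $3^d$ is the classical packing argument for touching translates [9], used here with multiplicity $k$. Finite-sample bounds on neighbor distances appear in [2, 5, 10], and the overlap bound is integrated against Lebesgue measure in [11, 12].

The ingredients are therefore known, and we reprove those we use. Our contribution is to reduce the whole theorem of [1] to one of them, in a form that has a very short proof.

## 3 Preliminaries

Let $(X,Y)$ take values in $\mathcal X\times\{0,1\}$. Its posterior is $\eta(x)=\mathbb P(Y=1\mid X=x)$ and its Bayes error is $R_X^*=\mathbb E\min\{\eta(X),1-\eta(X)\}$. Fix $d\ge1$, any norm on $\mathbb R^d$, and a measurable map $f\colon\mathcal X\to\tilde{\mathcal X}\subseteq\mathbb R^d$.

Let $(X_i,Y_i)$, $0\le i\le n$, be independent copies of $(X,Y)$, and put $Z_i=f(X_i)$. Index $0$ is the test example. For $1\le k\le n$, let $N\subseteq\{1,\dots,n\}$ index the $k$ training points $Z_j$ nearest to $Z_0$. Distance ties may be broken by any measurable rule that uses only $Z_0,\dots,Z_n$ and independent randomness, for example by index or uniformly at random.

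The classifier thresholds
$$\hat\eta=\frac1k\sum_{j\in N}Y_j$$
at $1/2$, with either answer allowed when $\hat\eta=1/2$. Following [1], we write $\mathbb E_n[(R_{f(X)})_{n,k}]$ for the probability that it mispredicts $Y_0$.

For $g\colon\tilde{\mathcal X}\to\mathbb R$, put
$$\mathcal L_{g,X}(f)=\mathbb E\big(g(f(X))-\eta(X)\big)^2,\qquad \varepsilon=\mathbb E\big|g(f(X))-\eta(X)\big|.$$
By the Cauchy–Schwarz inequality, $\varepsilon\le\sqrt{\mathcal L_{g,X}(f)}$.

## 4 Convergence of kNN over Transformations

We state the theorem and its one ingredient, and then deduce the former from the latter. The remaining proofs are in Appendix A.

**Overview of Results.**

**Theorem 4.1.** *Let $\tilde{\mathcal X}\subseteq\mathbb R^d$ have diameter $\rho<\infty$, and let $g\colon\tilde{\mathcal X}\to\mathbb R$ be $L_g$-Lipschitz. For every distribution of $(X,Y)$, every $f\colon\mathcal X\to\tilde{\mathcal X}$ and all $1\le k\le n$,*
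$$\mathbb E_n[(R_{f(X)})_{n,k}]-R_X^*\le\frac1{\sqrt k}+12\rho L_g\Big(\frac kn\Big)^{1/d}+2(3^d+2)\,\varepsilon. \tag{4.1}$$
*Consequently,*
$$\mathbb E_n[(R_{f(X)})_{n,k}]-R_X^*\le\frac1{\sqrt k}+12\rho L_g\Big(\frac kn\Big)^{1/d}+\sqrt{2(3^d+2)}\;\sqrt[4]{\mathcal L_{g,X}(f)}. \tag{4.2}$$

**Implications.** Inequality (4.2) is Theorem 4.1 of [1], with constants independent of $n$, $k$, $f$, $g$ and the distribution. The raw space $\mathcal X$ need not be bounded or Euclidean. Inequality (4.1) allows the square root of the loss in place of its fourth root, which settles the question about this exponent raised in [1, Section 4.2].

### 4.1 Overlap of Neighbor Balls

Let $z_0,\dots,z_n\in\mathbb R^d$, with repetitions allowed. Let $r_i$ be the $k$-th smallest of the $n$ numbers $\|z_j-z_i\|$, $j\ne i$. The *punctured kNN ball* of $z_i$ is
$$B_i=\{z\in\mathbb R^d:\ 0<\|z-z_i\|\le r_i\}.$$
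This definition involves no tie-breaking.

**Lemma 4.2.** *Every $z\in\mathbb R^d$ belongs to $B_i$ for at most $3^dk$ indices $i$.*

### 4.2 Convergence Rates from Bounded Overlap

**Proof of the main result.** Let $m(z)=\mathbb E[Y\mid f(X)=z]$ and $e=|m-g|$. Since $m(Z_0)-g(Z_0)=\mathbb E[\eta(X_0)-g(Z_0)\mid Z_0]$, we have $\mathbb E\,e(Z_0)\le\varepsilon$.

Form $r_i$ and $B_i$ from $Z_0,\dots,Z_n$. Let $\nu$ be a finite measure on $\mathbb R^d$ that is either fixed or a symmetric function of these points. The variables $\nu(B_0),\dots,\nu(B_n)$ have the same distribution, so Lemma 4.2 gives
$$\mathbb E\,\nu(B_0)=\frac1{n+1}\,\mathbb E\int\sum_{i=0}^n\mathbf 1_{B_i}\,d\nu\le\frac{3^dk}{n+1}\,\mathbb E\,\nu(\mathbb R^d). \tag{4.3}$$

First take $\nu$ to be Lebesgue measure on a closed ball of radius $2\rho$ about a fixed point of $\tilde{\mathcal X}$. This ball contains $B_0$, so (4.3) reads $\mathbb E\,r_0^d\le(6\rho)^dk/(n+1)$. By Jensen's inequality,
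$$\mathbb E\,r_0\le6\rho\,(k/n)^{1/d}. \tag{4.4}$$

Next take $\nu=\sum_{j=0}^ne(Z_j)\,\delta_{Z_j}$, whose expected mass is at most $(n+1)\varepsilon$. Each neighbor of $Z_0$ either equals $Z_0$ or lies in $B_0$. Hence
$$\mathbb E\,\frac1k\sum_{j\in N}e(Z_j)\le\mathbb E\,e(Z_0)+\frac1k\,\mathbb E\,\nu(B_0)\le(3^d+1)\,\varepsilon. \tag{4.5}$$

Given $X_0$, the training set and the tie-breaking randomness, $Y_0$ is Bernoulli with mean $\eta(X_0)$. A prediction that is not Bayes optimal therefore costs an extra $|2\eta(X_0)-1|$. It can occur only if $1/2$ lies in the closed interval between $\hat\eta$ and $\eta(X_0)$. Thus
$$\mathbb E_n[(R_{f(X)})_{n,k}]-R_X^*\le2\,\mathbb E|\hat\eta-\eta(X_0)|. \tag{4.6}$$

Passing from $Y_j$ through $m(Z_j)$, $g(Z_j)$ and $g(Z_0)$ to $\eta(X_0)$, we get
$$|\hat\eta-\eta(X_0)|\le\Big|\frac1k\sum_{j\in N}\big(Y_j-m(Z_j)\big)\Big|+\frac1k\sum_{j\in N}e(Z_j)+L_gr_0+|g(Z_0)-\eta(X_0)|.$$
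Given $Z_0,\dots,Z_n$ and $N$, the $k$ summands in the first term are independent and centered, with variance at most $1/4$. So that term has mean at most $1/(2\sqrt k)$. The means of the next two terms are bounded by (4.5) and (4.4), and the last term has mean $\varepsilon$. Substituting into (4.6) proves (4.1).

The excess risk is at most $1$, so the last term $t$ of (4.1) may be replaced by $\min\{1,t\}\le\sqrt t$. Since $\varepsilon\le\sqrt{\mathcal L_{g,X}(f)}$, this proves (4.2). ∎

**Discussions.** The following observations concern sharpness and are not used in the proof.

*The exponent $1/2$ is optimal.* We use the two-point example from [1, Lemma 4.4]. Let $\eta(X)=1/2\pm\delta$ with equal probabilities, let $f$ be constant, and let $g\equiv1/2$. Then $L_g=0$, and the excess risk equals $\delta=\sqrt{\mathcal L_{g,X}(f)}$ for all $n$ and $k$. Letting $k\to\infty$ and then $\delta\to0$ rules out any larger exponent.

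*The last constant must depend on $d$.* The statement in [1] leaves its constants unspecified. No proof can make the last one dimension-free in a distribution-free bound, whatever the other two are.

**Proposition 4.3.** *Let $\mathcal X=\tilde{\mathcal X}$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $f$ be the identity. Suppose that*
$$\mathbb E_n[(R_{f(X)})_{n,k}]-R_X^*\le C_1k^{-1/2}+C_2L_g(k/n)^{1/d}+C_3\sqrt[4]{\mathcal L_{g,X}(f)}$$
*for all distributions, all Lipschitz $g$ and all $1\le k\le n$. Then $C_3\ge\frac14\exp(d/32)$.*

*For a fixed problem this dependence disappears in the limit.* Lipschitz functions are dense in $L^1$ of any Borel probability measure on $\mathbb R^d$. Apply (4.1) to the pair $(f(X),Y)$, the identity map and Lipschitz approximations of $m$. This gives
$$\mathbb E_n[(R_{f(X)})_{n,k}]-R^*_{f(X)}\le k^{-1/2}+o(1)\qquad\text{as }k/n\to0.$$
The argument for (4.6), with $g(Z_0)$ in place of $\hat\eta$, gives $R^*_{f(X)}-R_X^*\le2\varepsilon$. The excess risk over $R_X^*$ is therefore at most $k^{-1/2}+2\varepsilon+o(1)$.

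## 5 Final remarks

The analysis in [1] treats the information lost by $f$ and the smoothness of $g$ with separate tools. In the proof above, the two corresponding terms come from the same inequality (4.3), and only the measure changes.

**Conclusion.** The convergence rate of kNN over a feature transformation follows from the bounded overlap of neighbor balls, exchangeability and the triangle inequality. The exponent of the loss is now sharp. We have not determined the best base for the exponential constant.

## A Proofs

### A.1 Overlap of Neighbor Balls

**Proof of Lemma 4.2.** Translate so that $z=0$, and let $I=\{i:0<\|z_i\|\le r_i\}$. For $i\in I$, let $D_i$ be the open ball of radius $1/2$ about $u_i=z_i/\|z_i\|$.

Suppose that some of the $D_i$ share a point, and among them choose $i$ with $\|z_i\|$ largest. Every other $j$ among them has $\|u_i-u_j\|<1$, so
$$\|z_i-z_j\|=\big\|(\|z_i\|-\|z_j\|)\,u_i+\|z_j\|\,(u_i-u_j)\big\|<\|z_i\|\le r_i.$$
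By the definition of $r_i$, there are at most $k-1$ such $j$. Hence the $D_i$ cover no point more than $k$ times. They all lie in the ball of radius $3/2$ about $0$, so comparing volumes gives $|I|\,(1/2)^d\le k\,(3/2)^d$. ∎

### A.2 Dependence on the Dimension

**Proof of Proposition 4.3.** Choose a maximal family $v_1,\dots,v_M\in\{\pm d^{-1/2}\}^d$ with pairwise inner products below $1/2$. These are unit vectors at pairwise distance greater than $1$. For a uniformly random $v\in\{\pm d^{-1/2}\}^d$, Hoeffding's inequality gives $\mathbb P(\langle v,v_i\rangle\ge1/2)\le\exp(-d/8)$. By maximality one of these $M$ events always occurs, so $M\ge\exp(d/8)$.

Give each $v_i$ mass $1/(M+2)$ and label $0$. Give the origin mass $2/(M+2)$ and label $1$. With $g\equiv0$, we have $L_g=0$, $R_X^*=0$ and $\mathcal L_{g,X}(f)=2/(M+2)$.

Take $n=(M+2)t$ and $k=3t$, and let the integer $t$ tend to infinity. By the law of large numbers, the sample contains $t+o(t)$ copies of each $v_i$ and $2t+o(t)$ copies of the origin. The neighbors of $v_i$ are its own copies first and copies of the origin next. So $2t+o(t)$ of its $3t$ neighbors vote for $1$, and $v_i$ is misclassified with probability tending to one. In the limit, the assumed bound yields
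$$\frac13\le\frac M{M+2}\le C_3\Big(\frac2{M+2}\Big)^{1/4}.$$
Therefore $C_3\ge\frac14M^{1/4}\ge\frac14\exp(d/32)$. ∎

The same example shows why the step of [1] mentioned in the introduction needs repair. Fix $0<L<1/2$ and consider the inequality
$$|\eta(x)-\eta(x')|\le\tfrac12+L\|x-x'\|.$$
It fails exactly when one point is the origin and the other is some $v_i$. For two independent points this has probability at most $4/(M+2)$. For a test point and its $2t$-th nearest neighbor, it has probability at least $M/(M+2)-o(1)$.
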